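# Price Chattering under Capacity Limits in Demand Dispatch

Claude

*Autonomous unpublished manuscript*

## Abstract

In *demand dispatch*, classes of flexible loads are operated as leaky batteries alongside generation that is costly to ramp. Mathias, Moye, Meyn and Warrington showed that, when the state of charge is penalized but not constrained, the optimal allocation is governed by an equilibrium price and its derivative. This paper asks what becomes of that price when energy capacity is a hard limit.

If the leakage rates are distinct, the fleet can *lock* with some classes full and the rest empty. For an open dense set of $C^4$ net loads, every entry to and exit from such a lock inside the horizon passes through infinitely many kinks of the price. This is Fuller's phenomenon. It occurs for all sufficiently tight limits whenever the growth rate of the storage-free price passes transversally into and out of the gap between two consecutive leakage rates. With equal leakage rates, no such lock exists.

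The effect leaves a trace in the unconstrained model. Under a penalty of degree $n$, the number of swings in the slope of the price near each such junction is asymptotic to a constant times $\log n$, and the constant is identified.

## 1 Introduction

This paper has two aims: 1) to decide whether the equilibrium price in the resource allocation model of [1] remains piecewise smooth when capacity limits are enforced, and 2) to measure how the answer shows up when the limits are replaced by penalties.

### 1.1 Capacity limits in demand dispatch

A class of flexible loads is commonly modeled as a leaky battery [3, 4]. Its state of charge (SoC) obeys

$$\dot x_i=-\alpha_ix_i-z_i,\qquad |x_i|\le C_i, \tag{1}$$

where $-z_i$ is the power deviation. The allocation of net load among $M$ such classes and a generator was posed as a convex program in [3].

The analysis in [1], continued in [2], establishes *state space collapse*: without hard constraints, the equilibrium price $\varrho$ satisfies

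$$c_i'(x_i)=\dot\varrho-\alpha_i\varrho,\qquad 1\le i\le M, \tag{2}$$

where $c_i$ is the cost on SoC. In [1] the price is assumed to be $C^2$, and the simulations imitate the capacity limits by a polynomial of degree eight.

One might expect hard limits to add a few kinks to the price and nothing more. Equation (2) suggests otherwise. Ignore the costs $c_i$ for a moment, and take $\varrho>0$. Class $i$ is then full if $\dot\varrho/\varrho>\alpha_i$, and empty if $\dot\varrho/\varrho<\alpha_i$. While the growth rate of the price lies between two leakage rates, the slow leakers are full, the fast leakers are empty, and nothing moves.

Let $y$ be the deviation of the total SoC from this level. Extra energy must go to a fast leaker, while missing energy must come from a slow one. Hence $\dot\varrho$ jumps whenever $y$ changes sign. The ramping cost places four integrations between $\dot\varrho$ and $y$, so that to leading order, for some $a,b>0$,

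$$2\kappa\,y^{(4)}=-a\ \text{ if }y>0,\qquad 2\kappa\,y^{(4)}=b\ \text{ if }y<0. \tag{3}$$

Equation (3) is classical. It governs the problems of Fuller [5] and Berkovitz–Pollard [6], and its solutions come to rest through infinitely many oscillations; see [7, 8, 9]. Kupka [10] and Zelikin–Borisov [11] showed that chattering extremals are a stable feature of smooth control-affine systems. Chattering caused by state constraints of third order appears in [12, 13]. The finite-time extinction argument used below is in the spirit of Bernis [14].

These results do not say that the optimizer of a given dispatch problem ever comes to rest, or that it does so at a time when $a$ and $b$ are both positive. Both points are addressed here. For distinct leakage rates, positivity holds for generic net load (Theorem 3.2). Under an explicit condition on the net load, rest and positivity both hold for all sufficiently tight limits (Theorem 3.3). The chattering is produced by the collapse (2), in a strictly convex problem with no bound on any control.

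### 1.2 Implications for markets

At the ends of these locks the price is Lipschitz, but its slope has infinite total variation. The smooth prices obtained with penalties therefore cannot be uniformly smooth. Theorem 4.2 gives the sharp rate at which their oscillations multiply. The closest work on regularized chattering appears to be [15], which penalizes total variation and estimates the error in the cost.

A lock also stops the anticipation seen in [1]. Under a strict margin condition, small changes in the net load after the lock have no effect on earlier prices (Proposition 4.1). Exact forecast horizons of this kind are known for a single store without ramping costs [16].

*These findings concern structure, not magnitude.* The energy exchanged in successive oscillations decays geometrically, and no significant loss of welfare from ignoring them is claimed. As in [1], individual classes have no power limits or ramping costs.

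Section 2 sets up the model. The chattering results are in Section 3, and their consequences for prices are in Section 4. Section 5 gives an example and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

### Notation

- $[0,T]$ is the horizon, $\ell$ the net load, and $g$ the generation.
- The subscript $\sigma$ denotes a sum over classes, as in $x_\sigma$ and $C_\sigma$.
- $K$ is a positive constant that may change from line to line.
- $f\asymp f'$ means $f'/K\le f\le Kf'$.

### 2.1 Resource allocation with capacity limits

Problem (P) is to minimize

$$J(g,x)=\int_0^T\Big[c_g(g)+\kappa\dot g^2+\sum_ic_i(x_i)\Big]dt \tag{4}$$

over $g\in H^1$ and $x\in L^2$, with $x_\sigma$ absolutely continuous, subject to $|x_i|\le C_i$ and

$$\dot x_\sigma=g-\ell-\alpha^{\mathsf T}x,\qquad x_\sigma(0)=0,\quad g(0)=\ell(0). \tag{5}$$

The differential equation combines (1) with the balance $\ell=g+z_\sigma$. Only aggregates are prescribed at time zero, since transfers between classes are free [1, Prop. 2.1].

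The first assumption is in force throughout. The second is imposed only where stated.

**(A1)** $\kappa>0$, $C_i>0$, $\alpha_i\ge0$ and $\ell\in C^4[0,T]$. The costs $c_g\in C^3$ and $c_i\in C^2$ are non-negative and strongly convex, and $c_i'(0)=0$.

**(A2)** $M\ge2$ and $\alpha_1<\dots<\alpha_M$.

For even $n$, Problem (P$_n$) is obtained by dropping the limits and replacing $c_i$ with

$$c_{i,n}(x)=c_i(x)+\frac{C_i}{n}\Big(\frac{x}{C_i}\Big)^n. \tag{6}$$

This is an instance of the model in [1].

**Proposition 2.1.** Problem (P) has a unique solution. The generation has a bounded second derivative, and the price

$$\varrho=c_g'(g)-2\kappa\ddot g \tag{7}$$

is a Lagrange multiplier for the balance constraint. On $(0,T)$, $x$ is continuous and $\varrho$ has locally bounded variation. The price is locally Lipschitz on $\Omega=\{t\in(0,T):|x_\sigma(t)|<C_\sigma\}$. For each $i$, in the sense of measures,

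$$\dot\varrho\ge\alpha_i\varrho+c_i'(x_i)\ \text{ on }\{x_i>-C_i\},\qquad \dot\varrho\le\alpha_i\varrho+c_i'(x_i)\ \text{ on }\{x_i<C_i\}. \tag{8}$$

The same holds for (P$_n$), with $\Omega=(0,T)$ and with (8) replaced by $\dot\varrho=\alpha_i\varrho+c_{i,n}'(x_i)$. ∎

### 2.2 Locks and windows

A *vertex* is a point $\bar x$ with $\bar x_i=s_iC_i$ and $s_i=\pm1$. Class $i$ is *full* at the vertex if $s_i=1$, and *empty* otherwise. The vertex is *split* if both signs occur.

A *lock* is a maximal interval of positive length in $(0,T)$ on which the optimal $x$ equals a fixed vertex. It is called split if the vertex is.

Each vertex determines the following functions, which depend only on the data:

$$\bar g=\ell+\alpha^{\mathsf T}\bar x,\qquad \bar\varrho=c_g'(\bar g)-2\kappa\ddot\ell,\qquad m_i=s_i\big[\dot{\bar\varrho}-\alpha_i\bar\varrho-c_i'(\bar x_i)\big]. \tag{9}$$

The *margin* $m_i$ measures how strongly class $i$ presses against its limit. During a lock, $g=\bar g$ and $\varrho=\bar\varrho$, so all margins are non-negative by (8). A *window* of the vertex is a maximal open interval in $(0,T)$ on which all margins are positive.

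If $i$ is empty and $k$ is full, then

$$m_i+m_k=(\alpha_i-\alpha_k)\bar\varrho-\big[c_k'(C_k)-c_i'(-C_i)\big]. \tag{10}$$

The term in brackets is positive, so split locks require unequal leakage.

**Proposition 2.2.**

(i) If all the $\alpha_i$ are equal, there is no split lock.

(ii) If $\bar x$ is not split, the set of times in any one of its windows at which $x=\bar x$ is connected. ∎

## 3 Chattering

The behavior at a split vertex is the opposite of that in Proposition 2.2 (ii).

**Theorem 3.1.** Let $\tau$ be an endpoint of a lock at a split vertex $\bar x$, and suppose that $\tau$ lies in a window of $\bar x$. Put

$$y=x_\sigma-\bar x_\sigma,\qquad a=\min_{s_i=-1}m_i(\tau),\qquad b=\min_{s_i=1}m_i(\tau).$$

The following hold near $\tau$, on the side opposite to the lock.

(i) The zeros of $y$ are simple and form an infinite monotone sequence $t_j\to\tau$. Where $y>0$, only empty classes leave their limits. Where $y<0$, only full classes do. Moreover, $y=O(|t-\tau|^4)$.

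(ii) The price is $C^1$ between consecutive zeros. As $t\to\tau$, the difference $\dot\varrho-\dot{\bar\varrho}$ tends to $a$ on $\{y>0\}$ and to $-b$ on $\{y<0\}$. Thus the slope of the price jumps at each $t_j$, by an amount tending to $a+b$ in absolute value.

(iii) There are $\mu_+,\mu_-\in(0,1)$, depending only on $a/b$, such that

$$\frac{t_{j+1}-\tau}{t_j-\tau}\to\mu_\pm \tag{11}$$

along those $j$ for which $\pm y>0$ between $t_j$ and $t_{j+1}$. If $a=b$, both equal Fuller's ratio $\mu=0.2421\ldots$, given by $\mu+1/\mu=(3+\sqrt{33})/2$. ∎

An endpoint satisfying the hypotheses of Theorem 3.1 is called a *Fuller time*. A split lock can escape the theorem only by ending at the instant when a margin vanishes. This is exceptional.

**Theorem 3.2.** Assume (A2), and fix all the data except the net load. For an open dense set of $\ell\in C^4[0,T]$, every endpoint in $(0,T)$ of every split lock is a Fuller time. ∎

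It remains to show that split locks occur. Denote the price in the absence of storage, and its growth rate, by

$$\varrho^0=c_g'(\ell)-2\kappa\ddot\ell,\qquad r=\dot\varrho^0/\varrho^0 .$$

**Theorem 3.3.** Assume (A2). Let $[T_1,T_2]\subset(0,T)$, with $T_1<T_2$, be an interval on which $\varrho^0\ne0$. Suppose that $\alpha_k<r<\alpha_{k+1}$ in its interior, and that $r\in\{\alpha_k,\alpha_{k+1}\}$ and $\dot r\ne0$ at both ends.

Replace each $C_i$ by $\epsilon C_i$. For all sufficiently small $\epsilon>0$ there is a split lock, both of whose endpoints are Fuller times. These endpoints converge to $T_1$ and $T_2$ as $\epsilon\to0$.

If $\varrho^0>0$, classes $1,\dots,k$ are full in this lock and the rest are empty. If $\varrho^0<0$, the roles are reversed. ∎

## 4 Real time prices

Split locks with positive margins are stable, and they separate the past from the future.

**Proposition 4.1.**

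(i) Let $t_0$ be an interior point of a split lock, lying in a window of its vertex. For every $\tilde\ell$ sufficiently close to $\ell$ in $C^4$, the solution is locked at the same vertex near $t_0$. If also $\tilde\ell=\ell$ on $[0,t_0]$, then the allocation and the price on $[0,t_0]$ are unchanged.

(ii) The set of net loads for which a Fuller time exists is open in $C^4[0,T]$. ∎

Now let $\varrho_n$ be the price in (P$_n$), which is continuously differentiable. Fix a Fuller time $\tau$ of (P), with its constants $a,b,\mu_\pm$, and let $d>0$.

Define the *number of swings* $S_n$ as the largest $S$ for which there are times $u_0<\dots<u_S$ in $[\tau-d,\tau+d]$ at which $\dot\varrho_n-\dot{\bar\varrho}$ is alternately at least $a/2$ and at most $-b/2$.

**Theorem 4.2.** For every sufficiently small $d>0$,

$$\lim_{n\to\infty}\frac{S_n}{\log n}=\frac{1}{2\log\big(1/(\mu_+\mu_-)\big)} .$$

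In particular, the total variation of $\dot\varrho_n$ grows at least as fast as a constant times $\log n$. ∎

When $a=b$, each additional swing asymptotically requires multiplying the degree by $\mu^{-4}\approx291$. There is thus no reason to expect the phenomenon to be visible with $n=8$.

## 5 An example

Take the generation cost $c_g(g)=\kappa_g(g-\bar\ell)^2$ used in [1], and one period of the net load $\ell(t)=\bar\ell+A\sin\omega t$, with $A>0$. Then

$$\varrho^0=2A(\kappa_g+\kappa\omega^2)\sin\omega t,\qquad r=\omega\cot\omega t .$$

In each half period, $r$ decreases transversally through every leakage rate. Under (A2), Theorem 3.3 gives at least $4(M-1)$ Fuller times for all small $\epsilon$.

For a period of 24 hours and the five classes of [1], this is sixteen Fuller times per day. The locks in the first half period converge to the following intervals.

| Limiting interval (hours) | Range of $r$ (per hour) | Empty classes |
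|---|---|---|
| 3.09 to 4.61 | 0.25 to 0.10 | air conditioners |
| 4.61 to 5.42 | 0.10 to 0.04 | the above and refrigerators |
| 5.42 to 5.85 | 0.04 to 0.01 | the above and residential water heaters |
| 5.85 to 5.94 | 0.01 to 0.004 | all but pool pumps |

The pattern repeats twelve hours later, with full and empty exchanged.

If the $c_i$ are quadratic, scaling the limits by $\epsilon$ is equivalent to scaling $A$ by $1/\epsilon$. Any fixed fleet with quadratic costs and distinct leakage rates therefore chatters under a large enough sinusoidal load. The proof gives no numerical threshold, and none is claimed for the California data of [1].

## 6 Conclusions

Under capacity limits, state space collapse turns a gap between leakage rates into a relay, and the ramping cost makes the relay chatter. The resulting prices can fail to be piecewise smooth on an open set of net loads. Polynomial penalties reveal the oscillations only at a logarithmic rate.

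Two questions are left open. How tight must the limits be for a realistic net load? And how many swings survive a small ramping cost on each individual class?

## 7 Appendix

### Optimality conditions

*Proof of Proposition 2.1.* The pair $(g,x)=(\ell,0)$ is feasible. Along a minimizing sequence, $g$ and $x_\sigma$ are bounded in $H^1$, and $x$ is bounded in $L^2$. Weak lower semicontinuity gives existence, and strict convexity gives uniqueness.

Replace $\ell$ by $\ell+e$ in the differential equation (5), with $e\in L^1$. The choice $g=\ell$, $x_i=C_ix_\sigma/C_\sigma$ gives $|x_\sigma|\le\|e\|_1$. Hence the optimal cost is a non-negative convex function of $e$, bounded near zero. It has a subgradient $\varrho\in L^\infty$ at zero, so the solution minimizes

$$J(g,x)+\int_0^T\varrho\,(\ell-g+\dot x_\sigma+\alpha^{\mathsf T}x)\,dt$$

subject only to the limits and initial conditions. Varying $g$ gives (7).

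Varying $x$ with $x_\sigma$ fixed gives $x=X(x_\sigma,\varrho)$ almost everywhere. Here $X(s,p)$ minimizes $\sum_ic_i(x_i)+p\,\alpha^{\mathsf T}x$ subject to the limits and to $x_\sigma=s$. It is continuous by strict convexity.

Near a time at which $x_\sigma<C_\sigma$, choose measurably an index $i(t)$ whose coordinate is bounded away from its upper limit. Adding a small multiple of a test function $\varphi\ge0$ to that coordinate gives

$$\int\big[\varphi\,\big(c_{i(t)}'(x_{i(t)})+\alpha_{i(t)}\varrho\big)+\varrho\dot\varphi\big]dt\ge0 .$$

Thus the distribution $\dot\varrho$ is locally bounded above on $\{x_\sigma<C_\sigma\}$. Likewise it is locally bounded below on $\{x_\sigma>-C_\sigma\}$. This proves the stated regularity of $\varrho$.

It follows that $x$ is continuous on $\Omega$. It is also continuous at the remaining times, since $x_\sigma\to\pm C_\sigma$ forces $x_i\to\pm C_i$. The same variation with a fixed index now gives (8). For (P$_n$), every coordinate can be varied in both directions. ∎

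In both problems, on the open set where $|x_\sigma|<C_\sigma$, some class lies below its upper limit and some class lies above its lower limit. On that set, therefore,

$$|\dot\varrho|\le K(1+|\varrho|). \tag{12}$$

The constant is independent of $\ell$ and $n$, and is unaffected by shrinking the limits.

If functions satisfying (12) converge in distributions on a compact interval, they converge uniformly. Indeed, the functions $\operatorname{arsinh}\varrho$ are equi-Lipschitz, and convergence in distributions excludes uniform divergence to $\pm\infty$.

**Lemma 7.1.** Consider either (P) with net loads $\ell_j\to\ell$ in $C^4$, or (P$_n$) with $n\to\infty$. Then $g$ and $x_\sigma$ converge uniformly to those of (P), and $\varrho$ and $\dot g$ converge uniformly on compact subsets of $\Omega$.

*Proof.* In the variables $(g-\ell,x)$, the constraints (5) do not change along the sequence. The solution of (P) is therefore a competitor, and its cost tends to the optimal cost of (P). This gives the bounds used in the existence proof.

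For (P$_n$) it also gives $\|x_i/C_i\|_{L^n}\le(Kn)^{1/n}$, so weak limits obey the capacity limits. In both cases every weak limit solves (P), by lower semicontinuity. Hence $g$ and $x_\sigma$ converge uniformly.

By (7) the prices converge in distributions, and by (12) they converge locally uniformly on $\Omega$. So do $\ddot g$ and, consequently, $\dot g$. ∎

### Deviations from a vertex

For the solution of (P) and a vertex $\bar x$, write

$$\xi=x-\bar x,\qquad y=\xi_\sigma,\qquad v=g-\bar g,\qquad w=\dot v,\qquad \eta=\varrho-\bar\varrho .$$

With $\Delta=c_g'(g)-c_g'(\bar g)$,

$$\dot y=v-\alpha^{\mathsf T}\xi,\qquad \dot v=w,\qquad 2\kappa\dot w=\Delta-\eta . \tag{13}$$

In particular $y$ is $C^1$. Put $\theta_i=\alpha_i\eta+c_i'(x_i)-c_i'(\bar x_i)-s_im_i$. Then (8) reads

$$\dot\eta\ge\theta_i\ \text{ on }\{x_i>-C_i\},\qquad \dot\eta\le\theta_i\ \text{ on }\{x_i<C_i\}. \tag{14}$$

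Hence $\xi_i(\dot\eta-\alpha_i\eta)\ge m_i|\xi_i|$. Since $v\Delta\ge0$, the function $E=\eta y+2\kappa vw$ satisfies, in the sense of measures,

$$\dot E=\sum_i\xi_i(\dot\eta-\alpha_i\eta)+2\kappa w^2+v\Delta\ \ge\ \sum_im_i|\xi_i|+2\kappa w^2 . \tag{15}$$

So $E$ is non-decreasing in a window. It is continuous wherever $y=0$, because $\eta$ is bounded.

*Proof of Proposition 2.2.* With equal rates, (10) is negative, which proves (i).

For (ii), a time at which $x=\bar x$ is an extremum of $y$. Thus $v=\dot y=0$ and $E=0$ there. Between two such times in a window, (15) forces $\xi=0$. ∎

### A Lyapunov function

The next lemma is used with $h=0$ for (P), and with $h=n^{-1/4}$ for (P$_n$). It concerns Lipschitz functions on an interval $I$ that satisfy, almost everywhere,

$$\begin{gathered}|\dot y-v|\le L(|y|+h^4),\qquad \dot v=w,\qquad |2\kappa\dot w+\eta|\le L|v|,\\ |\dot\eta|\le L,\qquad y\dot\eta\ge |y|/L-Lh^4 .\end{gathered} \tag{16}$$

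Their size is measured by

$$N=(h^{24}+y^6+v^8+w^{12}+\eta^{24})^{1/24}.$$

**Lemma 7.2.** There are $N_0,\beta,K>0$, depending only on $L$ and $\kappa$, with the following property. Let $V=E+\beta(yv/N^2-w\eta^3)$, with $V=0$ where $N=0$. If (16) holds and $N\le N_0$ on $I$, then

$$|\dot N|\le K,\qquad |V|\le KN^5,\qquad \dot V\ge N^4/K-Kh^4 . \tag{17}$$

If $h=0$, then in addition:

(a) The set $\{N=0\}$ is connected.

(b) Every subinterval longer than $K\sup_IN$ meets this set.

(c) If $N(\tau)=0$ and $N>0$ between $\tau$ and $t$, then $N(t)\asymp|t-\tau|$.

*Proof.* Take $N_0\le1$. The functions $y,v,w,\eta$ are bounded by $N^4,N^3,N^2,N$ respectively. Their derivatives are $O(N^3),O(N^2),O(N),O(1)$. This gives the first two bounds. Where $N>0$, differentiation gives

$$\dot E=y\dot\eta+2\kappa w^2+O(N^5), \tag{18}$$

$$\frac{d}{dt}\frac{yv}{N^2}=\frac{v^2}{N^2}+O(|y|+N^5),$$

$$\frac{d}{dt}(-w\eta^3)=\frac{\eta^4}{2\kappa}+O(|w|\eta^2+N^6)\ge\frac{\eta^4}{4\kappa}-K(w^2+N^6).$$

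For small $\beta$, the error terms in $|y|$ and $w^2$ are absorbed by (18). Thus

$$\dot V\ge\frac1K\Big(h^4+|y|+\frac{v^2}{N^2}+w^2+\eta^4\Big)-Kh^4-KN^5 .$$

One of the five terms of $N^{24}$ is at least a fifth of the total, so the expression in parentheses is at least $N^4/K$. Decreasing $N_0$ proves (17).

If $h=0$, then $V$ is non-decreasing, and strictly increasing where $N>0$. This gives (a). Where $N>0$ we have $\dot V\ge|V|^{4/5}/K$, so the real fifth root of $V$ increases at rate at least $1/K$. Together with the first two bounds in (17), this gives (b) and (c). ∎

Near a Fuller time $\tau$ we also need the following *relay property*.

**(R)** For every $\delta>0$ there is $R$ such that, wherever $|t-\tau|+N\le1/R$,

- $-b-\delta\le\dot\eta\le a+\delta$;
- $\dot\eta\ge a-\delta$ if $y>Rh^4$;
- $\dot\eta\le-b+\delta$ if $y<-Rh^4$.

Both (16) and (R) are preserved by reversing time and changing the signs of $v$ and $\eta$. In arguments based on them, we may thus suppose that the lock lies to the right of $\tau$.

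**Lemma 7.3.** Consider (P) and a split vertex. Suppose that on an interval in $\Omega$ we have $|\eta|\le1$, and $m_i\ge m>0$ and $\alpha_i|\eta|\le m/2$ for all $i$.

Then the nonzero $\xi_i$ share the sign of $y$, and (16) holds with $h=0$. The constant $L$ is uniform under small changes of $\ell$ in $C^4$ and under shrinking of the limits. Property (R) holds at a Fuller time.

*Proof.* By (14), $\dot\eta\ge m/2$ on the open set where some $\xi_i>0$, and $\dot\eta\le-m/2$ on the open set where some $\xi_i<0$. These sets are therefore disjoint. Hence $\sum_i|\xi_i|=|y|$ and $y\dot\eta\ge m|y|/2$.

The inequality $J(g,x)\le J(\ell,0)$ bounds $g$ uniformly, so $|\Delta|\le K|v|$. The rest of (16) follows from (12) and (13).

Near a Fuller time, $\theta_i\to-s_im_i(\tau)$ and no class is at the limit opposite to $\bar x_i$. So (14) gives

$$\max_{s_i=1}\theta_i\le\dot\eta\le\min_{s_i=-1}\theta_i ,$$

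with equality on the right where $y>0$ and on the left where $y<0$. This proves (R). ∎

### The limiting equation

A *profile* is a function $Y\in W^{4,\infty}_{\rm loc}(\mathbb R)$ with the following properties. It vanishes on $(-\infty,0]$ but on no interval $[0,u]$ with $u>0$. It satisfies $Y^{(4)}=-a$ on $\{Y>0\}$ and $Y^{(4)}=b$ on $\{Y<0\}$.

The next lemma belongs to the classical theory of Fuller's problem [7, 11]. A short proof is included for completeness.

**Lemma 7.4.** The positive zeros of a profile are simple, and they accumulate at $0$ and at $\infty$. If $u'<u$ are consecutive zeros, then $u'/u=\mu_\pm$ according to the sign of $Y$ between them. The constants $\mu_\pm$ depend only on $a/b$, and for $a=b$ they have the value stated in Theorem 3.1.

*Proof.* Since $Y^{(4)}=0$ almost everywhere on $\{Y=0\}$, the fourth derivative is a non-increasing function of $Y$. Let $Z$ be the difference of two solutions that vanish near $-\infty$ and have the same value and slope at $u_1$. Integration by parts gives

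$$\int_{-\infty}^{u_1}(Z'')^2=\int_{-\infty}^{u_1}ZZ^{(4)}\le0 ,$$

so the solutions agree up to $u_1$. Comparison with the zero solution shows that positive zeros are simple.

If $Y$ had a fixed sign on $(0,u)$, four integrations from zero would give it the opposite sign. If it had a fixed sign on $(u,\infty)$, it would be a quartic with leading coefficient of the opposite sign. So zeros accumulate at both ends.

Let profiles $Y_1,Y_2$ have positive zeros $u_1,u_2$ with slopes of the same sign. Choose $\lambda>0$ so that the solution $\lambda^{-4}Y_2(u_2+\lambda(u-u_1))$ has the same slope as $Y_1$ at $u_1$. The two agree up to $u_1$. Their supports begin at the same point, so $u_2=\lambda u_1$ and $Y_1(u)=\lambda^{-4}Y_2(\lambda u)$ on $[0,u_1]$. The ratio of consecutive zeros therefore depends only on the sign and on $(a,b)$. Multiplying $Y$ by a positive constant shows that only $a/b$ matters.

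If $a=b=1$, then $-Y$ is also a profile, so $\mu_+=\mu_-=\mu$. Scale so that $Y(1)=0$. Then

$$\Lambda_k:=k\int_0^1u^{k-1}Y^{(4)}\,du=\pm\frac{1-\mu^k}{1+\mu^k},$$

with a sign independent of $k$. The quantity $Y'Y'''-\frac12(Y'')^2+|Y|$ is constant, hence zero. Evaluating it at $u=1$ by Taylor's formula gives $4\Lambda_1\Lambda_3=3\Lambda_2^2$. With $\nu=\mu+1/\mu>2$, this becomes $(\nu-2)(\nu^2-3\nu-6)=0$. ∎

**Lemma 7.5.** Consider a sequence of functions, with $y_j\in C^1$, satisfying (16) and (R) uniformly, with parameters $h_j$. Let $\tau_j\to\tau$, $D_j\downarrow0$ and $h_j/D_j\to0$. Suppose that $N_j(t)\asymp h_j+\tau_j-t$, uniformly on a left neighborhood of $\tau_j$ of fixed length. Then a subsequence of

$$Y_j(u)=2\kappa D_j^{-4}\,y_j(\tau_j-D_ju),\qquad u\ge0,$$

converges to a profile, in $C^1$ on compact sets.

*Proof.* Evaluate the vector

$$\big(2\kappa D_j^{-4}y_j,\ -2\kappa D_j^{-3}v_j,\ 2\kappa D_j^{-2}w_j,\ D_j^{-1}\eta_j\big)$$

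at $\tau_j-D_ju$. It is bounded and equi-Lipschitz for $u$ in compact sets. By (16), the derivative of each of the first three components differs from the next component by $o(1)$, uniformly. The derivative of the fourth is $-\dot\eta_j$.

A subsequence thus converges to $(Y,Y',Y'',Y''')$ for some $Y$. The bounds on $N_j$ show that this vector vanishes at $u=0$ and at no $u>0$. On compact subsets of $\{Y\ne0\}$ we have $|y_j|\asymp D_j^4\gg h_j^4$, so (R) identifies $Y^{(4)}$. ∎

*Proof of Theorem 3.1.* Since the vertex is split, $\tau\in\Omega$, and $N(\tau)=0$ by continuity. Lemmas 7.2 and 7.3 apply near $\tau$. By (a) and maximality of the lock, $N>0$ on the unlocked side. By (c), $N\asymp|t-\tau|$ there, and so $y=O(|t-\tau|^4)$.

At a zero of $y$ we have $\xi=0$ and $\dot y=v$. If $v$ also vanished, then $E$ would vanish both there and at $\tau$, and (15) would extend the lock. Hence the zeros are simple.

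Apply Lemma 7.5 with $h_j=0$ and $\tau_j=\tau$. Every profile has simple positive zeros, so the zeros of $y$ accumulate at $\tau$. The rest of (i) and (ii) follows from Lemma 7.3 and the formula for $\dot\eta$ in its proof.

Finally, take $D_j=|t_j-\tau|$. Every limiting profile has a zero at $1$, preceded by a zero at $\mu_\pm$. Both are simple, so $C^1$ convergence gives (11). ∎

*Proof of Proposition 4.1.* By Lemma 7.1, $N\to0$ uniformly on a fixed neighborhood of $t_0$ as $\tilde\ell\to\ell$. By Lemmas 7.3 and 7.2 (b), $N$ then has zeros on both sides of $t_0$. By (a), it vanishes between them.

The two solutions thus have the same $x_\sigma$ and $g-\ell$ at $t_0$. If the net loads agree on $[0,t_0]$, both restrictions solve the same strictly convex problem with fixed endpoint values of $(x_\sigma,g)$. They coincide, and so do the prices, by (7). This proves (i).

For (ii), choose such a $t_0$ in the window of a Fuller time, and another time in that window at which $y\ne0$. For nearby net loads both times still lie in one window. The first remains locked, and $y\neq0$ at the second. A lock therefore ends between them. ∎

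### The edge of a window

**Lemma 7.6.** Let $\bar x$ be split and $\tau\in(0,T)$. Suppose that $m_k(\tau)=0$, $\dot m_k(\tau)\ne0$, and all other margins are positive at $\tau$. Suppose also that $y=v=w=\eta=0$ at $\tau$.

Then near $\tau$, on the side where $m_k<0$, we have $|x_k|<C_k$, $x_i=\bar x_i$ for $i\ne k$, and

$$\dot x_k=g-\ell-\alpha^{\mathsf T}x,\qquad \dot\varrho=\alpha_k\varrho+c_k'(x_k),\qquad 2\kappa\ddot g=c_g'(g)-\varrho . \tag{19}$$

This description persists as long as the solution of (19) satisfies $|x_k|<C_k$ and $s_i(\theta_k-\theta_i)>0$ for all $i\ne k$. As $t\to\tau$ from this side, componentwise,

$$(y,v,w)\sim\frac{s_k\dot m_k(\tau)}{2\kappa}\Big(\frac{(t-\tau)^5}{120},\ \frac{(t-\tau)^4}{24},\ \frac{(t-\tau)^3}{6}\Big). \tag{20}$$

*Proof.* The margins are non-negative at $\tau$. These are the optimality conditions for $\bar x=X(\bar x_\sigma,\bar\varrho(\tau))$, so $x(\tau)=\bar x$. Hence $\theta_i\to-s_im_i(\tau)$ as $t\to\tau$.

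Take $s_k=1$; the other case is symmetric. Near $\tau$ we have $\dot\eta\ge\theta_k$, so by (14) no other full class can leave its limit. Where $\xi_k<0$ we have $\dot\eta=\theta_k$, and no empty class can leave its limit either. Thus $\sum_i|\xi_i|=|y|$.

On the side where $m_k<0$, the deviations therefore solve a linear system

$$\dot y=v+p_1y,\qquad\dot v=w,\qquad2\kappa\dot w=p_2v-\eta,\qquad\dot\eta=\alpha_k\eta+p_3y+f,$$

with bounded measurable coefficients $p_1,p_2,p_3$, and with $f=\dot\eta-\theta_k-m_k\ge-m_k>0$. Variation of constants gives

$$y(t)=-\int_\tau^t\frac{(t-u)^3}{12\kappa}\big(1+O(|t-u|)\big)f(u)\,du<0 .$$

So class $k$ alone is displaced, $f=-m_k$, and (19) holds. The same formula, and its analogues for $v$ and $w$, give (20).

At any later stage where the stated inequalities hold, they also hold nearby by continuity. There $\dot\eta=\theta_k$, and (14) keeps the other classes at their limits. This proves persistence. ∎

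*Proof of Theorem 3.2.* Let $\mathcal G$ be the set of net loads with the following properties for each vertex: the margins have only simple zeros, none vanishes at $0$ or $T$, and no two vanish together. This set is open.

To see that it is dense, fix a vertex. For small $p\in\mathbb R^2$, solve

$$c_g'(\ell_p+\alpha^{\mathsf T}\bar x)-2\kappa\ddot\ell_p=\bar\varrho+p_0+p_1t$$

with the Cauchy data of $\ell$ at zero. Then $\ell_p\to\ell$ in $C^4$ as $p\to0$. The plane curve $(\bar\varrho,\dot{\bar\varrho})$ is displaced by $(p_0+p_1t,p_1)$, which is a surjective function of $p$ for each $t$.

By (A2), the margins vanish on distinct lines in this plane. By Sard's theorem, for almost every $p$ the curve is transverse to the lines, avoids their intersections, and has its ends off them. There are finitely many vertices, so $\mathcal G$ is dense.

Call $\tau$ an *edge* of a split vertex if $\min_im_i(\tau)=0$. On $\mathcal G$, the edges are finite in number and vary continuously with $\ell$. An interior endpoint of a split lock is either a Fuller time or an edge at which $(y,v,w,\eta)=0$. By Lemma 7.1, nonvanishing of this vector at a given edge is an open condition. It remains to prove that it is dense.

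Suppose instead that the vector vanishes at that edge for every net load near some $\ell\in\mathcal G$. Choose $t_0\ne\tau$ close to $\tau$ on the side described in Lemma 7.6. Add to $\ell$ a small smooth function $e$, taken from a fixed finite-dimensional space and supported strictly between $\tau$ and $t_0$.

The edge and the Cauchy data at $\tau$ are unchanged. By Lemma 7.6 and continuous dependence for (19), the perturbed optimizer solves (19), with net load $\ell+e$, all the way to $t_0$.

The linearization of (19) is controllable from $e$. Indeed, an adjoint solution annihilating all such inputs has zero $x_k$-component. Since $c_k''>0$, the adjoint equations then force its $\varrho$-, $\dot g$- and $g$-components to vanish in turn. By the inverse function theorem, there are arbitrarily small $e$ that leave $x_k(t_0)$ and $g(t_0)$ unchanged but alter $\dot g(t_0)$.

Consider the part of the horizon beyond $t_0$, away from $\tau$. There the two optimizers solve the same strictly convex problem, with the same values of $(x_\sigma,g)$ at $t_0$. They must coincide, which contradicts the continuity of $\dot g$. ∎

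*Proof of Theorem 3.3.* For any sign pattern $s$, the margins converge in $C^1$ as $\epsilon\to0$ to

$$m_i^0=s_i(\dot\varrho^0-\alpha_i\varrho^0).$$

Since $c_i'(0)=0$, we also have $m_i=m_i^0+O(\epsilon)$. Constants below are independent of $\epsilon$.

*Step 1: if $s$ is split and all $m_i^0>0$ on a compact interval $I\subset(0,T)$, then $x=\bar x$ on $I$ for small $\epsilon$.*

Choose a smooth cutoff $0\le\zeta\le1$, equal to one on a compact interval $I'$ whose interior contains $I$, and supported where $m_i\ge m>0$. Put $\chi=\zeta^4$, $B_1=\|\zeta v\|_2$ and $B_2=\|\zeta^2w\|_2$.

Since $|\xi|\le K\epsilon$, equation (13) and an integration by parts give

$$B_1^2=\int\zeta^2v\,\alpha^{\mathsf T}\xi-\int(\zeta^2w+2\zeta\dot\zeta v)\,y\le K\epsilon(B_1+B_2).$$

Next test (15) against $\chi$, substitute $\eta=\Delta-2\kappa\dot w$, and integrate by parts:

$$\begin{aligned}m\int\chi|y|+2\kappa B_2^2&\le-\int\dot\chi E\\&=-\int\dot\chi\,y\Delta-2\kappa\int(\ddot\chi\,y-\dot\chi\,\alpha^{\mathsf T}\xi)\,w+2\kappa\int\ddot\chi\,v^2\\&\le K\epsilon(B_1+B_2)+KB_1^2 .\end{aligned}$$

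The last line uses $|\dot\chi|+|\ddot\chi|\le K\zeta^2$ and $|\Delta|\le K|v|$. It follows that $B_1+B_2\le K\epsilon$ and $\int\chi|y|\le K\epsilon^2$.

On $I'$ we thus have $|v|+|\dot y|\le K\epsilon$. The functions $y/\epsilon$ are equi-Lipschitz and tend to zero in $L^1(I')$, hence uniformly. Since the vertex is split, $I'\subset\Omega$ for small $\epsilon$.

Now $\eta=\Delta-2\kappa\ddot v$ tends to zero in distributions, hence uniformly by (12). Then $\dot w$, $w$ and $N$ tend to zero uniformly on $I'$. Lemmas 7.3 and 7.2 (a), (b) give $N=0$ and $x=\bar x$ on $I$.

*Step 2: the lock does not reach an edge.*

Take the pattern in the statement. At each of $T_1,T_2$, exactly one limiting margin vanishes, and its zero is simple. So there is a window whose ends tend to $T_1,T_2$. Step 1 gives a lock whose ends have the same limits. It lies in the closure of the window, because margins are non-negative on a lock.

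Suppose that the lock reaches an end $\tau$ of the window, where $m_j$ vanishes. Apply Lemma 7.6 to class $j$. The coefficients in its proof are uniformly bounded, and the margins converge in $C^1$. Hence (20) holds uniformly as $\epsilon+|t-\tau|\to0$.

In the same range, $s_i(\theta_j-\theta_i)=m_i+o(1)>0$ for $i\ne j$. So (19) persists until class $j$ reaches its opposite limit. This happens at a time $t'$ with $|t'-\tau|\asymp\epsilon^{1/5}$. By (20), $|v(t')|\asymp\epsilon^{4/5}$, and $v(t')w(t')$ has the sign of $t'-\tau$.

Use tildes for quantities attached to the new vertex $x(t')$. At $t'$ we have $\tilde y=0$, $\tilde w=w$ and $\tilde v=v+O(\epsilon)$. Therefore

$$\tilde v(t')\ne0,\qquad (t'-\tau)\,\tilde E(t')>0 . \tag{21}$$

If the new vertex is not split, then $\tilde v(t')=0$ as in the proof of Proposition 2.2, contradicting (21).

If it is split, its limiting margins are positive just beyond the relevant end of $[T_1,T_2]$. Step 1 gives a fixed time $t''$ there with $\tilde E(t'')=0$. We have $\tilde m_j=-m_j+O(\epsilon)$, and $\tilde m_i=m_i+O(\epsilon)$ for $i\ne j$. Since $|t'-\tau|\gg\epsilon$, the times $t'$ and $t''$ lie in one window of the new vertex.

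But $t'$ lies between $\tau$ and $t''$, and $\tilde E$ is non-decreasing in that window. This gives $(t'-\tau)\tilde E(t')\le0$, again contradicting (21). Both ends of the lock are therefore Fuller times. ∎

### The penalized problem

*Proof of Theorem 4.2.* Put $h=n^{-1/4}$ and $q=\mu_+\mu_-$. The symbols $x,v,w,\eta,\theta_i$ now refer to (P$_n$), with $\theta_i$ still defined using $c_i$.

Work on a small fixed neighborhood of $\tau$ where $m_i\ge m>0$. For large $n$, Lemma 7.1 and (12) give $\alpha_i|\eta|\le m/2$ and $|\dot\eta|\le K$ there.

*Step 1: verification of (16) and (R).*

At $x=\bar x_i(1+u/n)$ we have, locally uniformly in $u$,

$$c_{i,n}'(x)-c_i'(\bar x_i)\to s_ie^u,\qquad c_{i,n}''(x)/n\to e^u/C_i .$$

So whenever $s_i[c_{i,n}'(x)-c_i'(\bar x_i)]$ lies in a fixed compact subset of $(0,\infty)$,

$$x=\bar x_i+O(1/n),\qquad c_{i,n}''(x)\asymp n . \tag{22}$$

Define $\hat x_i(t)$ by

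$$c_{i,n}'(\hat x_i)=\dot{\bar\varrho}-\alpha_i\varrho_n=c_i'(\bar x_i)+s_im_i-\alpha_i\eta .$$

By (22), both $\hat x_i-\bar x_i$ and its time derivative are $O(1/n)$. For the rest of the proof, set $y=\sum_i(x_i-\hat x_i)$.

Since $c_{i,n}'(x_i)-c_{i,n}'(\hat x_i)=\dot\eta$, every term of this sum has the sign of $\dot\eta$. For $|\dot\eta|\le m/4$, (22) gives $n|y|\asymp|\dot\eta|$. Monotonicity and the bound on $\dot\eta$ then give, in general,

$$\operatorname{sign}y=\operatorname{sign}\dot\eta,\qquad|\dot\eta|\asymp\min(1,n|y|). \tag{23}$$

Also $\sum_i|x_i-\bar x_i|\le|y|+K/n$, so $\dot y=v+O(|y|+1/n)$. Together with (7), these estimates prove (16).

For (R), note that for every $i$,

$$\dot\eta=\theta_i+(x_i/C_i)^{n-1}.$$

When $|t-\tau|+N$ is small, $\theta_i$ is close to $-s_im_i(\tau)$. The last term is bounded and has sign $s_i$. This gives the two-sided bound in (R).

If $y>R/n$, then $x_i-\hat x_i>R/(Mn)$ for some $i$. For large $R$, this class cannot be full, since the last term is bounded. It is therefore empty, and the last term is $O(e^{-R/K})$. Hence $\dot\eta\ge a-\delta$. The case $y<-R/n$ is symmetric.

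*Step 2: the size of the solution.*

Suppose that the lock lies to the right of $\tau$. Choose $d$ so small that Lemma 7.2 applies on $[\tau-2d,\tau+2d]$, both to (P) and to (P$_n$) for large $n$, and that the right half of this interval is locked in (P).

By Lemma 7.1, $V$ converges uniformly to its counterpart for (P). That limit is negative to the left of $\tau$ and zero to the right.

By (17), there is $K_0$ such that the real fifth root of $V$ increases at rate at least $1/K$ wherever $|V|\ge K_0h^5$. Since $V(\tau+2d)\to0$, it follows that $V\le K_0h^5$ up to time $\tau+d$, for large $n$.

Let $\tau_n$ be the first time at which $V\ge-K_0h^5$. The same growth bound and the uniform convergence show that $\tau_n$ exists and tends to $\tau$. They also give $|V|\le K_0h^5$ on $[\tau_n,\tau+d]$, and $|V(t)|^{1/5}\ge(\tau_n-t)/K$ for $t\le\tau_n$.

Integrate (17) over any subinterval of $[\tau_n,\tau+d]$ of length $h$. This gives $\int N^4\le Kh^5$, and hence $N\le Kh$ on that subinterval, because $N$ is Lipschitz. Combining these estimates,

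$$N(t)\asymp h+\max(\tau_n-t,0)\qquad\text{on }[\tau-d,\tau+d]. \tag{24}$$

*Step 3: counting.*

Fix a small $\delta>0$. There is $R$ such that, for all large $n$ and all $D\in[Rh,1/R]$:

1. The function $y$ has a zero in $[\tau_n-D,\ \tau_n-qD/2]$.
2. If $\tau_n-D$ is a zero, it is simple, and the next zero is $\tau_n-D'$ with $|D'/D-\mu_\pm|<\delta$, according to the sign of $y$ between them.
3. Between these two zeros, $\dot\eta$ reaches $a/2$ if $y>0$, and $-b/2$ if $y<0$.

Otherwise there would be a sequence of counterexamples with $n\to\infty$, $D\to0$ and $h/D\to0$. By (24) and Lemma 7.5, a rescaled subsequence would converge in $C^1$ to a profile. This contradicts Lemma 7.4 and (R).

Divide $[\tau-d,\tau+d]$ at $\tau_n-1/R$ and $\tau_n-Rh$. Counting swings separately on the three parts changes the total by a bounded amount.

*On the middle part*, each pair of zeros reduces the distance to $\tau_n$ by a factor $q+O(\delta)$. By (23) and item 3, the numbers of zeros and of swings differ by a bounded amount. Both equal

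$$\big(1+O(\delta)\big)\frac{2\log(1/h)}{\log(1/q)}+O_R(1).$$

*On the left part*, the limit of $y$ has finitely many zeros, and the limit of $v$ is nonzero at each. Since $\dot y=v+O(|y|+1/n)$, for large $n$ there is at most one zero of $y$ near each of them, and none elsewhere. By (23) there are $O_R(1)$ swings.

*On the right part*, $N\le K_Rh$. Integrating (18) gives

$$\int y\dot\eta\,dt\le K_Rh^5,$$

and the integrand is non-negative. By (23), during each swing $|y|$ crosses an interval $[h^4/(2K),\,h^4/K]$. It does so at speed at most $K_Rh^3$. Each swing therefore contributes at least $h^5/K_R$ to the integral, so there are again $O_R(1)$ swings.

Since $\log(1/h)=\frac14\log n$, letting $n\to\infty$ and then $\delta\to0$ gives the limit. The bound on total variation follows because $\dot{\bar\varrho}$ is $C^1$. ∎
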